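# Deterministic decentralized sketching of low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-$r$ matrix in $\mathbb R^{d_1\times d_2}$ when each column is held by a different node and compressed to $L\le d_1$ numbers. Existing near-optimal guarantees for this problem use random sensing matrices. We give an explicit design in which each node computes its sensing matrix from its own $\ell$-bit identifier, where $\ell\ge 2+\log_2 d_1$, in time polynomial in $d_1$ and $\ell$. For every set of distinct identifiers and every rank-$r$ matrix with column norms at most $\alpha$, mixed-norm constrained least squares attains mean squared column error $\epsilon\alpha^2$ from $r(d_1+d_2)\ell^{O(1)}/\epsilon$ noiseless observations. On the convex model used by the estimator, this is optimal up to the factor $\ell^{O(1)}$. When the identifiers are known in advance, a variant also matches the known rate of Gaussian sketches under Gaussian noise, up to the same factor. The matrices form well-conditioned real subspace designs with nearly optimal parameters. The main tool is an explicit list of polynomially many partitions that splits matrices into blocks of small spectral norm.

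## 1 Introduction

Data collected at many sites often lie near a common low-dimensional subspace that no single site knows. In decentralized sketching, node $i$ holds a vector $x_i\in\mathbb R^{d_1}$ and reports

$$y_i=B_i^\top x_i+z_i,\qquad B_i\in\mathbb R^{d_1\times L},\tag{1}$$

where $z_i$ is noise. A central decoder estimates the matrix $X_0$ whose $d_2$ columns are the $x_i$. Srinivasa, Lee, Junge and Romberg [1] proved that, with independent Gaussian $B_i$, one convex program approximately recovers all rank-$r$ matrices with bounded columns. For fixed accuracy, the total number of measurements is $r(d_1+d_2)$ up to logarithmic factors.

Randomness is inconvenient in this setting. The decoder must know $d_1d_2L$ Gaussian entries, which is $L$ times the size of the data. Moreover, no efficient test is known for whether a given draw satisfies the uniform guarantee. One would like a fixed rule that tells every node what to measure and is guaranteed to work, whichever nodes take part and whatever data they hold.

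We give such a rule. Its sample complexity is linear in both the rank and the dimensions, up to a factor polynomial in the length of the node identifiers.

### 1.1 Mixed-norm recovery with fixed sensing matrices

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\|X\|_{1\to2}$ for the largest column norm. The mixed norm of [1] is

$$\|X\|_{\rm mixed}=\inf_{X=UV^\top}\|U\|_F\|V^\top\|_{1\to2}.$$

It has a semidefinite representation. For a matrix with $t$ columns,

$$\|X\|_{1\to2}\le\|X\|_{\rm mixed}\le\sqrt{\operatorname{rank}X}\,\|X\|_{1\to2},\qquad \|X\|_*\le\sqrt t\,\|X\|_{\rm mixed}.\tag{2}$$

The first chain is [1, Lemma 1], and the last bound follows from $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. The mixed norm does not increase when columns are deleted or shrunk, or under left multiplication by a contraction.

We keep the model and the estimator of [1]:

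$$\kappa(\alpha,R)=\{X:\|X\|_{1\to2}\le\alpha,\ \|X\|_{\rm mixed}\le R\},\qquad \widehat X\in\operatorname*{argmin}_{X\in\kappa(\alpha,R)}\sum_i\|y_i-B_i^\top Xe_i\|^2.\tag{3}$$

By (2), $\kappa(\alpha,\alpha\sqrt r)$ contains every rank-$r$ matrix with column norms at most $\alpha$. The Gaussian sensing matrices of [1], with their normalization included, have $\|B_i\|^2$ of order $d_1/L$. We use the same scale, so noise levels are comparable.

### 1.2 Main results

Throughout, $1\le L\le d_1$, $d=d_1+d_2$, and $\ell\ge2+\log_2d_1$ is an integer. Nodes have distinct identifiers in $\{0,1\}^\ell$. For consecutively numbered nodes one can take $\ell=O(\log d)$. The letter $C$ denotes an absolute constant that may differ between statements.

**Theorem 1.** *(a) Local design. A deterministic algorithm, given $d_1$, $L$ and $i\in\{0,1\}^\ell$, computes in time $\operatorname{poly}(d_1,\ell)$ a matrix $B_i\in\mathbb R^{d_1\times L}$ with $\|B_i\|^2\le d_1/L$. For every set $\mathcal I$ of $d_2$ identifiers and every matrix $M=[m_i]_{i\in\mathcal I}$,*

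$$\|M\|_F^2\le\ell^C\Big(\sum_{i\in\mathcal I}\|B_i^\top m_i\|^2+\frac{d_1+d_2}{L}\|M\|_{\rm mixed}^2\Big).\tag{4}$$

*(b) Balanced design. If $\mathcal I$ is given in advance, a deterministic algorithm computes in time $\operatorname{poly}(d,\ell)$ matrices $(B_i)_{i\in\mathcal I}$ that satisfy $\|B_i\|^2\le d_1/L$, inequality (4), and $\sum_iB_iB_i^\top\preceq d\,I$.*

**Theorem 2.** *Let $R=\alpha\sqrt r$ and $\theta=rd/(Ld_2)$. For either design, every $X_0\in\kappa(\alpha,R)$ and arbitrary noise, the estimator (3) satisfies*

$$\frac{\|\widehat X-X_0\|_F^2}{\alpha^2d_2}\le\ell^C\Big(\theta+\frac{\sum_i\|z_i\|^2}{\alpha^2d_2}\Big).\tag{5}$$

*For the balanced design with i.i.d. $\mathcal N(0,\sigma^2)$ noise entries, put $\eta=\sigma\sqrt L/\alpha$. With probability at least $1-\delta$ over the noise, simultaneously for all $X_0\in\kappa(\alpha,R)$,*

$$\frac{\|\widehat X-X_0\|_F^2}{\alpha^2d_2}\le\ell^C\Big(\theta+\eta\sqrt{\theta\ln(d/\delta)}\Big).\tag{6}$$

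Three comments help to place these bounds.

- The bound of [1] for Gaussian sketches is of order $\max(1,\eta)\sqrt\theta\log^3d$. For $\theta\le1$, (6) matches it up to $\ell^{O(1)}$ and the confidence factor. Without noise, it improves $\sqrt\theta$ to $\theta$.
- In the local design, a node needs to know neither the rank nor which other nodes exist. The guarantee holds even if an adversary selects the participating nodes.
- The term $\theta$ is necessary for all sensing matrices when $L<d_1$ and $\theta\le1$. First take $r$ disjoint groups of $\lfloor(d_1-1)/L\rfloor$ nodes, give each group a common kernel vector of norm $\alpha$, and set the other columns to zero. Alternatively, give every node a kernel vector of norm $\alpha\sqrt{r/(L+1)}$ in one fixed $(L+1)$-dimensional subspace. Both matrices lie in $\kappa(\alpha,\alpha\sqrt r)$, and one of them has $\|X\|_F^2\ge\alpha^2d_2\theta/4$. No decoder can distinguish this $X$ from $-X$.

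The design also has a geometric property that does not refer to any decoder.

**Theorem 3.** *For either design, let $U\in\mathbb R^{d_1\times r}$ have orthonormal columns, and suppose that $L\ge\ell^Cr$. Summed over all identifiers of the design, the number of singular values of $B_i^\top U$ below $\ell^{-C}$ is at most $\ell^Crd_1/L$.*

The first example above shows that order $rd_1/L$ exceptions are unavoidable when $L<d_1$ and there are that many nodes.

Theorem 3 also gives dimension reduction with very few random bits. Take the balanced design with $d_2=2^{\lceil\log_2(d_1/\delta)\rceil}$, $\ell=2+\log_2d_2$ and $L=\lceil\ell^Cr\rceil\le d_1$. A uniformly chosen $B_i$ uses $\lceil\log_2(d_1/\delta)\rceil$ bits and satisfies $\mathbb E B_iB_i^\top\preceq2I$. On any fixed $r$-dimensional subspace, its least singular value is at least $\ell^{-C}$ with probability at least $1-\delta$.

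For exactly low-rank data, most columns can be recovered to exponentially small error.

**Theorem 4.** *Use either design without noise. Suppose that $\operatorname{rank}X_0\le r$, $\|X_0\|_{1\to2}\le\alpha$, and $L\ge\ell^CJ^3r$ for an integer $J\ge1$. Given $r$ and $\alpha$, a decoder that exactly solves $J$ semidefinite programs and $O(J\ell)$ singular value decompositions recovers all but $\ell^CJ^4rd_1/L$ columns to Euclidean error at most $2^{-J}\alpha$.*

### 1.3 Related work

For random sketches, Lee et al. [2] extended [1] to near-minimax bounds for approximately low-rank matrices. Nayer and Vaswani [3] recover a fixed incoherent matrix to any accuracy from Gaussian sketches. Their sample size is quadratic in $r$ and depends on the condition number. We know of no earlier deterministic design for (1) with stable recovery at a nearly optimal sample size.

Expander graphs give deterministic patterns for matrix completion [4, 5]. The spectral argument of Heiman, Schechtman and Shraibman [4] uses order $r^2d/\epsilon^2$ entries for mean squared error $\epsilon$. We avoid the quadratic dependence on rank by applying expanders to blocks of rows and columns, at all scales.

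The algebraic constructions of Forbes and Shpilka [6] and Guruswami and Kopperty [7] control exact kernels. In particular, the subspace designs of [7] have total kernel dimension at most $rd_1/(L-r+1)$ on any $r$-dimensional subspace. These arguments do not control conditioning. Apers et al. [8] study robust subspace designs. Their explicit construction first maps to $\Theta(r^2)$ dimensions with inverse-polynomial least singular value and then projects further. Theorem 3 has output dimension, conditioning and number of exceptions all within $\ell^{O(1)}$ of optimal, but it does not reach output dimension exactly $r$. Its one-sided form is related to the subspace injections of [9].

Several ideas in our proof come from pseudorandomness. Wigderson and Zuckerman [10] passed through buckets to beat the eigenvalue bound. Indyk [11] combined extractors with uncertainty principles to spread vectors. Our Lemma 2 is a matrix analogue of the dispersers of Ta-Shma [12] and of Ta-Shma, Umans and Zuckerman [13]. From [12] we take the use of one part of a source as a seed for another. From [13] we take the use of the advice in Trevisan's argument [14] as a condenser. The matrix proof uses the quantum-proof extractor of De et al. [15], a splitting in the style of König and Renner [16] and Cuculescu [17], and Renner's weighted collision estimate [18].

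## 2 Properties of block norms on labelled matrices

We write $a\lesssim b$ for $a\le\ell^Cb$. Since $\ell\ge2$, this absorbs absolute constants.

Let $V$ be a real matrix whose rows carry labels in $\{0,1\}^\ell$, with repetitions allowed. Let $V_x$ consist of the rows labelled $x$. We call $V$ a **$k$-source** if

$$\|V_x\|\le1\ \text{ for all }x,\qquad\|V\|^2\le2^k.$$

A function $f$ on the labels divides the rows into *$f$-blocks*, on each of which $f$ is constant. Let $\|V\|_f$ be the largest spectral norm of an $f$-block. Let $V^f$ be obtained by replacing each singular value $\sigma$ of each $f$-block by $\min(\sigma,1)$.

A list $\mathcal F$ of functions $\{0,1\}^\ell\to\{0,1\}^{\ell'}$ is a **$k$-condenser of cost $Q$** if $|\mathcal F|\le Q$ and every $k$-source $V$ satisfies

$$\max_{f\in\mathcal F}\|V^f\|_F^2\ge\|V\|_F^2/Q.$$

Outputs shorter than $\ell'$ are padded with zeros. For example, the indicator column of a set $S$ of at most $2^k$ labels is a $k$-source, and for it $\|V^f\|_F^2=|f(S)|$.

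**Lemma 1.** *(i) Composing two $k$-condensers gives a $k$-condenser whose cost is the product of their costs.*

*(ii) Given a $k$-condenser $\mathcal F$ of cost $Q$ and an integer $T$, every $k$-source can be written as $V=V^{(1)}+\dots+V^{(T)}+E$, where $\|E\|_F^2\le e^{-T/Q}\|V\|_F^2$. Each $V^{(j)}$ has $\|V^{(j)}\|_f\le1$ for some $f\in\mathcal F$, has Frobenius norm at most $\|V\|_F$, and has its row space inside that of $V$.*

*Proof.* On each $f$-block, both $V^f$ and $V-V^f$ arise from $V$ by left multiplication with a contraction. They also arise by right multiplication with a contraction. The left description preserves the bound on $\|V\|$, and the right description preserves the bounds on $\|V_x\|$. So both are $k$-sources.

The matrix $V^f$ remains a $k$-source when each label $x$ is replaced by $f(x)$. For a second function $g$, each $(g\circ f)$-block of $V^f$ is a contraction times the corresponding block of $V$. Hence $\|V^{g\circ f}\|_F\ge\|(V^f)^g\|_F$, which proves (i).

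Since $(\sigma-1)_+^2\le\sigma^2-\min(\sigma^2,1)$, a suitable $f$ gives $\|V-V^f\|_F^2\le(1-1/Q)\|V\|_F^2$. Iterating on $V-V^f$ proves (ii). ∎

The following lemma is the main technical ingredient. It is proved in the supplementary material.

**Lemma 2.** *For $\ell\ge2$ and $0\le k\le\ell$ there is a $k$-condenser $\mathcal F_k$ from $\ell$ bits to $k$ bits of cost $Q=\ell^C$. All its functions can be evaluated by one deterministic algorithm in time $\operatorname{poly}(\ell)$.*

We fix these lists and this value of $Q$ for Sections 3 and 4.

**Lemma 3.** *For $k\le\ell$, a $k$-source with at most $2^\ell$ columns is a sum of $\lesssim1$ matrices, each satisfying $\|\cdot\|_f\le1$ for some $f\in\mathcal F_k$.*

*Proof.* Here $\|V\|_F^2\le4^\ell$. In Lemma 1(ii), take $T=\lceil2\ell Q\rceil$. Then $\|E\|_F\le1$, so $E$ is also an admissible summand. ∎

## 3 Construction of the sensing matrices

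We use the small-bias sets of Alon et al. [19]. For $m,e\ge1$, one can list $4^e$ vectors $\xi_w\in\mathbb F_2^m$ in time $\operatorname{poly}(m,2^e)$ such that

$$\big|\mathbb E_w(-1)^{\langle x,\xi_w\rangle}\big|\le m2^{-e}\qquad(x\ne0).\tag{7}$$

We also use *balanced refinements*. Let $f$ map a finite set $S$ to $\{0,1\}^k$, and put $K=2^k$. Cut each fibre of $f$ into parts of size $\lceil|S|/K\rceil$ and at most one smaller part. There are at most $2K$ parts, and numbering them defines $\bar f:S\to\mathbb F_2^{k+1}$. Refinement does not increase block norms.

Let $n$ be the least power of two with $n\ge d_1$. We regard $\mathbb R^{d_1}$ as a subspace of $\mathbb R^n$, and $[2n]$ as a subset of $\{0,1\}^\ell$.

**Step 1: spreading maps.** For each $K=2^k\le n$ and $f\in\mathcal F_k$, take the balanced refinement of $f$ on $[n]$. Pad the coordinates in each of its $2K$ parts with zeros to length $n/K$, and apply the normalized Hadamard matrix of that order. This defines an isometry $H:\mathbb R^{d_1}\to\mathbb R^{2n}$. The list $\mathcal H$ of these isometries has at most $\ell Q$ members.

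**Step 2: sampling sets.** Put

$$p=\frac{L}{2\ell^2Q^3n}.$$

Call $K=2^k$ a *level* if $4/p\le K\le n$. For each level, apply (7) with $m=k+1$ and the largest $4^e\le pK$. Define $G_K(u,v)=\Pr_w[u+v=\xi_w]$ for $u,v\in\mathbb F_2^{k+1}$.

This symmetric matrix has at most $pK$ nonzero entries per row. Its eigenvalue on constants is $1$, and its other eigenvalues have modulus at most $2\ell/\sqrt{pK}$. Therefore

$$\|\mathbf1\mathbf1^\top-2KG_K\|\le4\ell\sqrt{K/p},\qquad\|G_K\|_F^2\le1+8\ell^2/p.\tag{8}$$

For $g\in\mathcal F_k$, let $\tilde g(i)=(g(i),0)$ in the local design. In the balanced design, let $\tilde g$ be the balanced refinement of $g$ on $\mathcal I$. With $\bar f$ the balanced refinement on $[2n]$, set

$$\Omega_i=\{a\in[2n]:G_K(\bar f(a),\tilde g(i))\ne0\text{ for some level }K=2^k\text{ and }f,g\in\mathcal F_k\}.$$

Each triple $(K,f,g)$ contributes at most $pK\cdot2n/K$ indices. Hence $|\Omega_i|\le2\ell Q^2pn$.

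**Step 3: the sketch.** Stack the rows indexed by $\Omega_i$ of all $H\in\mathcal H$, and multiply by

$$c=\sqrt{d_1/(L\ell Q)}.$$

There are at most $2\ell^2Q^3pn=L$ rows. Adding zero rows gives $B_i^\top$.

The running times in Theorem 1 follow from Lemma 2. Also $\|B_i\|^2\le c^2|\mathcal H|\le d_1/L$. In the balanced design, an index $a$ belongs to at most $\ell Q^2pK\lceil d_2/K\rceil\le\ell Q^2p(d_2+n)$ sets $\Omega_i$, where $K$ is the worst level. Thus

$$\Big\|\sum_iB_iB_i^\top\Big\|\le\frac{d_1}{L}\,\ell Q^2p(d_2+n)\le\frac{d_2+n}{2}\le d.$$

For later use, we note that

$$\frac1{c^2p}\lesssim1,\qquad\frac1{np}\lesssim\frac1L.\tag{9}$$

## 4 Proofs of the main results

We bound the quadratic form from below by approximating each test matrix, in spectral norm, by a matrix that the sketches can see. We then bound the noise term and treat exactly low-rank data.

### 4.1 Lower bound on the quadratic form

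**Lemma 4.** *Every $Z\in\mathbb R^{d_1\times t}$ is a sum of $\lesssim1$ matrices $Z^{(j)}$, each obtained by setting some rows of $Z$ to zero, with the following property. For some $H_j\in\mathcal H$, every row of $H_jZ^{(j)}$ has squared norm at most $\|Z\|_F^2/n$.*

*Proof.* Sort the rows by decreasing norm. For $K=2^k\le d_1$, consider the rows in positions $K,\dots,2K-1$. There are at most $K$ of them, each of squared norm at most $\|Z\|_F^2/K$.

For any set $S$ of these rows, Lemma 2 gives $f\in\mathcal F_k$ with $|f(S)|\ge|S|/Q$. Remove a subset of size $|f(S)|$ on which $f$ is injective, and repeat. The rows are exhausted after $\lesssim1$ steps.

Each removed subset meets every part of $\bar f$ at most once. After the associated $H$ is applied, every row is therefore zero or $\pm\sqrt{K/n}$ times a row from that subset. ∎

**Lemma 5.** *Let $Z\in\mathbb R^{2n\times t}$ have columns labelled by identifiers. Suppose that its rows have norm at most $1$, that the columns with any one label form a matrix of norm at most $1$, and that $\|Z\|^2\le n$. Then there is a matrix $W$, whose columns labelled $i$ are supported on $\Omega_i$, such that*

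$$\|Z-W\|\lesssim p^{-1/2},\qquad\|W\|_F\lesssim p^{-1/2}\|Z\|_F.$$

*Proof.* For each level $K=2^k$, let $Z_K=U\Sigma V^\top$ be the part of the singular value decomposition with squared singular values in $(K/2,K]$. The part belonging to no level has norm at most $2/\sqrt p$ and is discarded.

Write $Z_K=X\Sigma^{-1}Y^\top$, where $X=ZV$ and $Y=Z^\top U$. Label the rows of $X$ by $[2n]$ and those of $Y$ by the identifiers. Both are $k$-sources with at most $2n$ columns. Moreover,

$$\|\Sigma^{-1}\|\le\sqrt{2/K},\qquad\|\Sigma^{-1}\|_F\le2\|Z\|_F/K.$$

By Lemma 3, $Z_K$ is a sum of $\lesssim1$ matrices $X'\Sigma^{-1}Y'^\top$ with $\|X'\|_{\bar f}\le1$ and $\|Y'\|_{\tilde g}\le1$ for some $f,g\in\mathcal F_k$. Such a matrix has blocks $X'_u\Sigma^{-1}Y_v'^\top$, indexed by $u,v\in\mathbb F_2^{k+1}$. Let $W'$ be obtained by multiplying block $(u,v)$ by $2KG_K(u,v)$. Then $W'$ has the required support. Up to permutations of rows and columns,

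$$X'\Sigma^{-1}Y'^\top-W'=\operatorname{diag}(X'_u)\,\big[(\mathbf1\mathbf1^\top-2KG_K)\otimes\Sigma^{-1}\big]\operatorname{diag}(Y'_v)^\top.$$

By (8), this difference has norm at most $4\ell\sqrt{2/p}$. Also,

$$\|W'\|_F\le2K\|G_K\|_F\|\Sigma^{-1}\|_F\lesssim p^{-1/2}\|Z\|_F.$$

Summing over all summands and levels gives $W$. ∎

**Lemma 6.** *Let $Z\in\mathbb R^{d_1\times t}$ have unit columns $\zeta_a$ with identifiers $i(a)$. Suppose that columns sharing an identifier are orthogonal. Then, with $\Gamma=\ell^C$,*

$$t\le\Gamma\Big(\sum_a\|B_{i(a)}^\top\zeta_a\|^2+\frac{d_1+t}{L}\|Z\|_{\rm mixed}^2\Big).\tag{10}$$

*Proof.* Take $Z^{(j)}$ and $H_j$ from Lemma 4, and put $\nu=1+t/n$. Since $\|Z\|_F^2=t$, Lemma 5 applies to $H_jZ^{(j)}/\sqrt\nu$. Hence $H_jZ^{(j)}=W_j+E_j$, where $W_j$ is supported on the sampling sets and

$$\|W_j\|_F\lesssim\sqrt{t/p},\qquad\|E_j\|\lesssim\sqrt{\nu/p}.$$

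The entries of $H_jZ$ on those sets are entries of the sketches divided by $c$. Since $H_j$ is an isometry,

$$t=\sum_j\langle H_jZ^{(j)},H_jZ\rangle\lesssim\sqrt{\frac{t}{c^2p}}\Big(\sum_a\|B_{i(a)}^\top\zeta_a\|^2\Big)^{1/2}+\sqrt{\frac{n+t}{np}}\,\|Z\|_*.$$

Apply (9) and (2), divide by $\sqrt t$, and square. ∎

*Proof of Theorem 1.* Only (4) remains. Put $\rho=\|M\|_{\rm mixed}$, so that every column has norm at most $\rho$. The columns of squared norm at most $\rho^2/L$ contribute at most $d_2\rho^2/L$ to $\|M\|_F^2$.

The other columns fall into at most $\ell$ classes, each with squared norms in an interval $(\tau/2,\tau]$. Normalize the $t$ columns in one class. The resulting matrix has squared mixed norm at most $2\rho^2/\tau$. By (10), the class contributes at most

$$\tau t\le2\Gamma\Big(\sum_i\|B_i^\top m_i\|^2+\frac dL\rho^2\Big).$$

Summing over the classes proves (4). ∎

*Proof of Theorem 3.* For every $i$, take orthonormal right singular vectors $v$ of $B_i^\top U$ with singular value below $(4\Gamma)^{-1/2}$. Let $Z$ have all the resulting vectors $Uv$ as its $t$ columns. By (2), $\|Z\|_{\rm mixed}^2\le r$. If $L\ge4\Gamma r$, then (10) gives

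$$t\le t/4+t/4+\Gamma rd_1/L,$$

so $t\le2\Gamma rd_1/L$. ∎

### 4.2 Upper bound on the noise term

*Proof of Theorem 2.* Let $M=\widehat X-X_0$. Then $\|M\|_{\rm mixed}\le2R$, and optimality in (3) gives

$$\sum_i\|B_i^\top m_i\|^2\le2\sum_i\langle z_i,B_i^\top m_i\rangle.\tag{11}$$

By Cauchy–Schwarz, the left side is at most $4\sum_i\|z_i\|^2$. Together with (4), this proves (5).

For Gaussian noise, let $N=[B_iz_i]_i$. We use the following bound [20, Theorem 1.5]. If $A_j\in\mathbb R^{d_1\times d_2}$ are fixed, the $\gamma_j$ are independent standard normal variables, and both $\|\sum_jA_jA_j^\top\|$ and $\|\sum_jA_j^\top A_j\|$ are at most $v$, then

$$\Pr\Big[\Big\|\sum_j\gamma_jA_j\Big\|\ge u\Big]\le d\,e^{-u^2/(2v)}.$$

For $N$, these two quantities are $\sigma^2\|\sum_iB_iB_i^\top\|\le\sigma^2d$ and $\sigma^2\max_i\|B_i\|_F^2\le\sigma^2d_1$. So $\|N\|\le\sigma\sqrt{2d\ln(d/\delta)}$ with probability at least $1-\delta$. This event does not depend on $X_0$. On it, (2) bounds the right side of (11) by

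$$2\|N\|\|M\|_*\le4\sigma R\sqrt{2dd_2\ln(d/\delta)}.$$

Substitution in (4) proves (6). ∎

### 4.3 Refinement for exactly low-rank data

*Proof of Theorem 4.* Put $\gamma=1/(2J)$ and $\alpha_j=2^{-j}\alpha$. We construct subspaces $\{0\}=\mathcal U_0\subseteq\mathcal U_1\subseteq\cdots$. Let $s_j$ count the columns of $X_0$ at distance more than $\alpha_j$ from $\mathcal U_j$, so that $s_0=0$.

In round $j=0,\dots,J-1$, maximize $\sum_iw_i$ subject to

$$0\le w_i\le1,\qquad u_i\in\mathcal U_j,\qquad\|[v_i]_i\|_{\rm mixed}\le\alpha_j\sqrt r,\qquad B_i^\top(u_i+v_i)=w_iy_i.$$

One feasible point sets all variables to zero on the $s_j$ distant columns. On the other columns it takes $w_i=1$ and the orthogonal decomposition $x_i=u_i+v_i$. Hence an optimal solution has at most $s_j/(1-\gamma)$ indices with $w_i<\gamma$.

Next we enlarge $\mathcal U_j$. By (2), any $t$ of the vectors $v_i$ form a matrix of nuclear norm at most $\alpha_j\sqrt{rt}$. Removing its top $q=128J^2r$ singular directions leaves squared Frobenius norm at most $\alpha_j^2rt/q=t\gamma^2\alpha_j^2/32$. Thus at least half of these vectors lie within $\gamma\alpha_j/4$ of the span of those directions. Repeating on the remaining vectors, at most $\ell+1$ times, gives a space $\mathcal U_{j+1}\supseteq\mathcal U_j$ within $\gamma\alpha_j/4$ of every $v_i$. In all rounds, $\dim\mathcal U_j\lesssim J^3r$.

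The vector $m_i=u_i+v_i-w_ix_i$ satisfies $B_i^\top m_i=0$. Normalize those $m_i$ whose norm exceeds $\gamma\alpha_j/4$, and collect them in a matrix $Z$ with $t$ columns. The projection of $Z$ onto $\mathcal U_j+\operatorname{range}X_0$ has squared mixed norm at most $\dim\mathcal U_j+r$. The complementary projection depends only on the rescaled $v_i$, and has mixed norm at most $4\sqrt r/\gamma$. So $\|Z\|_{\rm mixed}^2\lesssim J^3r$. By (10) and the assumption on $L$, we get $t\le t_0$ for some $t_0\lesssim J^3rd_1/L$.

For every other index with $w_i\ge\gamma$, the vector $\hat x_i=(u_i+v_i)/w_i$ is within $\alpha_j/4$ of $x_i$ and within $\alpha_j/4$ of $\mathcal U_{j+1}$. Therefore the number of exceptional indices in round $j$, and hence also $s_{j+1}$, is at most

$$s_j/(1-\gamma)+t_0.$$

Since $(1-\gamma)^J\ge1/2$, the last round has at most $2Jt_0$ exceptions. Its vectors $\hat x_i$ are the required estimates. ∎

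## 5 Discussion

Decentralized sketching needs neither randomness nor coordination between nodes to achieve a nearly optimal sample size. A fixed rule applied to node identifiers suffices, and the estimator of [1] can be used unchanged.

The result has three limitations. The exponent $C$ is large and has not been optimized, so we make no claim of practical efficiency. We prove only the lower half of an embedding inequality, which is the half that recovery needs. The Gaussian-noise bound (6) is proved only for the balanced design. Explicit two-sided embeddings with these parameters, and designs with $L=O(r)$, are natural next questions.

# Supplementary material: proof of Lemma 2

Here $\log$ is the binary logarithm, and $\mu=\|V\|_F^2$ for the source under consideration. For $k=0$, the constant function is a condenser of cost $1$, so we assume $k\ge1$.

We use twice that $\operatorname{tr}(G-\lambda I)_+$ is monotone in the symmetric matrix $G$, and that

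$$\operatorname{tr}(G-\lambda I)_+\le\|G-G'\|_*\qquad\text{whenever }G'\preceq\lambda I.\tag{12}$$

To see (12), take the trace against the projection onto the positive eigenspace of $G-\lambda I$.

## A. A condenser of quasi-polynomial cost

We quote [15, Corollary 5.4] with inverse-polynomial error, with the definition of conditional min-entropy written out.

**Extractor theorem.** *For every $a\ge1$ there is a constant $c_a$ with the following property. For $\ell\ge2$, $1\le u\le\ell$ and $s\ge c_a\log^3\ell$, there is a polynomial-time function $\mathrm{Ext}_u:\{0,1\}^\ell\times\{0,1\}^s\to\{0,1\}^u$ such that, whenever $0\preceq A_x\preceq S$ for all $x$ and $A=\sum_xA_x$ satisfies $\operatorname{tr}A\ge2^u\ell^{c_a}\operatorname{tr}S$,*

$$2^{-s}\sum_{y,z}\Big\|\sum_{x:\,\mathrm{Ext}_u(x,y)=z}A_x-2^{-u}A\Big\|_*\le\ell^{-a}\operatorname{tr}A.$$

Surplus seed bits are ignored. Let $\mathrm{Ext}_0$ be constant, and put

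$$\Lambda^2=4\ell^{c_a},\qquad u_j=\max\{0,\ j-1-\lceil c_a\log\ell\rceil\}.$$

Suppose that $0\preceq A_x\preceq I$. Let $P_0$ be the spectral projection of $\sum_xA_x$ for $[0,1]$, and let $P_j$ be the one for $(2^{j-1},2^j]$. Then

$$2^{-s}\sum_{y,z}\operatorname{tr}\Big(\sum_{x:\,\mathrm{Ext}_{u_j}(x,y)=z}P_jA_xP_j-\Lambda^2I\Big)_+\le\ell^{-a}\sum_x\operatorname{tr}(P_jA_xP_j).\tag{13}$$

Indeed, $2^{j-u_j}\le\Lambda^2$. If $u_j=0$, the left side is therefore zero. Otherwise the extractor theorem applies to the matrices $P_jA_xP_j$ with $S=P_j$, and (12) gives (13).

**Lemma 7.** *For $\ell\ge2$ and $k\le\ell$ there is a $k$-condenser from $\ell$ to $k$ bits of cost $2^{O(\log^3\ell)}$, consisting of polynomial-time functions.*

*Proof.* Take $a=1$, $s=\lceil c_1\log^3\ell\rceil$, and all functions $\mathrm{Ext}_{u_j}(\cdot,y)$ with $j\le k$. Given $V$, put $A_x=V_x^\top V_x$, and choose $j$ with $\|VP_j\|_F^2\ge\mu/(k+1)$.

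By (13), for some $f$ in the list the singular values of the $f$-blocks of $VP_j$ satisfy $\sum\min(\sigma^2,\Lambda^2)\ge\|VP_j\|_F^2/2$. The singular values of the blocks of $V$ are at least as large. Hence $\|V^f\|_F^2\ge\mu/(2(k+1)\Lambda^2)$. ∎

## B. Polynomial cost for small $k$

**Lemma 8.** *Let $\chi_w(x)\in\{\pm1\}$ satisfy $|\mathbb E_w\chi_w(x)\chi_w(x')|\le\beta$ for $x\ne x'$. If $0\preceq A_x\preceq I$ and $A=\sum_xA_x$, then*

$$\mathbb E_w\Big\|\sum_x\chi_w(x)A_x\Big\|_*\le\sqrt{\operatorname{tr}A}\,\sqrt{2\operatorname{tr}\min(A,1)+\beta\operatorname{tr}A},$$

*where the minimum is applied to eigenvalues.*

*Proof.* Work on the range of $A$, and put $\tilde A_x=A^{-1/4}A_xA^{-1/4}$. Hölder's inequality for Schatten norms gives

$$\Big\|\sum_x\chi_w(x)A_x\Big\|_*\le\sqrt{\operatorname{tr}A}\,\Big\|\sum_x\chi_w(x)\tilde A_x\Big\|_F.$$

Since $\operatorname{tr}(\tilde A_x\tilde A_{x'})\ge0$ and $\sum_x\tilde A_x=A^{1/2}$,

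$$\mathbb E_w\Big\|\sum_x\chi_w(x)\tilde A_x\Big\|_F^2\le\sum_x\operatorname{tr}\tilde A_x^2+\beta\operatorname{tr}A.$$

The bounds $A_x\preceq I$ and $A_x\preceq A$ imply $A_x^{1/2}(I+A^{-1})A_x^{1/2}\preceq2I$. Equivalently, $A^{-1/2}A_xA^{-1/2}\preceq2(I+A)^{-1}$. Thus

$$\sum_x\operatorname{tr}\tilde A_x^2\le2\operatorname{tr}\big(A(I+A)^{-1}\big)\le2\operatorname{tr}\min(A,1).$$

Jensen's inequality finishes the proof. ∎

**Lemma 9.** *If $\ell\ge\max(16,k^4)$, there is a polynomial-time $k$-condenser from $\ell$ to $\lfloor\sqrt\ell\rfloor$ bits of cost $\ell^{O(1)}$.*

*Proof.* Put $\beta=1/(12k^2)$. By (7), there are signs $\chi_w(x)=(-1)^{\langle x,\xi_w\rangle}$ as in Lemma 8, indexed by $w\in\{0,1\}^q$, with $\log\ell\le q=O(\log\ell)$.

The Nisan–Wigderson designs [21], in the form given in [14], provide $q$-element sets $S_1,\dots,S_k\subseteq[s]$ with $s=O(\log\ell)$ and pairwise intersections of size at most $\frac14\log\ell$. They are computable in time $\operatorname{poly}(\ell)$.

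Our list contains two kinds of functions.

- For $y\in\{0,1\}^s$, it contains $T_y(x)=(\chi_{y|S_j}(x))_{j\le k}$.
- For $j\le k$ and an assignment $y'$ to the positions outside $S_j$, it contains the *advice function* $a_{j,y'}(x)$. This lists the values $\chi_{y|S_h}(x)$, for $h<j$, over all completions $y$ of $y'$.

Only the bits in $S_h\cap S_j$ affect the $h$th value. So the advice has at most $k\ell^{1/4}\le\sqrt\ell$ bits. The list has polynomial size.

Let $V$ be a $k$-source, and put $A_x=V_x^\top V_x$ and $A=V^\top V$. If an advice function $f$ has $\|V^f\|_F^2\ge\beta\mu$, we are done. Suppose that none does.

Fix $j$ and $y'$. Apply Lemma 8 on each fibre $b$ of $a_{j,y'}$, and then Cauchy–Schwarz over the fibres. This gives

$$\mathbb E_w\sum_b\Big\|\sum_{x\in b}\chi_w(x)A_x\Big\|_*\le\mu\sqrt{3\beta}=\frac{\mu}{2k}.$$

Let $A^y_z$ be the sum of the $A_x$ for which $T_y(x)$ begins with $z$. For each completion $y=(y',w)$, the advice determines the first $j-1$ signs of $T_y(x)$. By the triangle inequality, the quantity

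$$\delta_j(y)=\sum_{z\in\{\pm1\}^{j-1}}\|A^y_{z,+}-A^y_{z,-}\|_*$$

therefore has mean at most $\mu/(2k)$ over $y$. Now

$$A^y_{z,\pm}-2^{-j}A=\tfrac12\big(A^y_z-2^{-(j-1)}A\big)\pm\tfrac12\big(A^y_{z,+}-A^y_{z,-}\big).$$

Induction on $j$ gives

$$\sum_{z\in\{\pm1\}^k}\|A^y_z-2^{-k}A\|_*\le\sum_{j\le k}\delta_j(y).$$

For some $y$, the right side is at most $\mu/2$. Since $2^{-k}A\preceq I$, (12) yields $\|V^{T_y}\|_F^2\ge\mu/2$. ∎

**Lemma 10.** *For $\ell\ge2$ and $k\le\min(\ell,\log^4\ell)$, there is a polynomial-time $k$-condenser from $\ell$ to $k$ bits of cost $Q_0=\ell^{O(1)}$.*

*Proof.* Apply Lemma 9 repeatedly until the label length is below $\max(16,k^4)$. By Lemma 1(i), the total cost is $\ell^{O(1+1/2+1/4+\cdots)}$. Finish with Lemma 7, at an additional cost of $2^{O((1+\log\log\ell)^3)}\le\ell^{O(1)}$. ∎

## C. Polynomial cost for all $k$

Put $s=\lfloor\log^4\ell\rfloor$. By Lemma 10 we may assume $k>s$. Let $\mathcal G$ be the $s$-condenser from $\ell$ to $s$ bits given by that lemma.

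An absolute constant $a$ is chosen below. Lemma 7 handles bounded $\ell$, so we may also assume $s\ge c_a\log^3\ell$.

Write $x_{\le h}$ for the first $h$ bits of $x$, padded with zeros. The list $\mathcal F_k$ consists of $\mathcal G$ and the functions

$$f_{g,h,j}(x)=\big(g(x),\ \mathrm{Ext}_{u_j}(x_{\le h},g(x))\big),\qquad g\in\mathcal G,\quad0\le h<\ell,\quad0\le j\le k-s+1.$$

There are polynomially many of them, each computable in polynomial time. Their outputs have at most $k$ bits, because $u_j\le k-s$. Fix a $k$-source $V$.

**Step 1: splitting along prefixes.** We process $h=\ell-1,\dots,0$, keeping a remainder that initially equals $V$. Before step $h$, its blocks for prefixes of length $h+1$ have squared norm at most $2^{s-1}$. Its blocks for prefixes of length $h$ thus have squared norm at most $2^s$. From each such block, remove the singular components with $\sigma^2>2^{s-1}$. Call the removed matrix $Y^h$, and call the final remainder $Y^*$.

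On each block, the removed and retained parts are obtained by left projections, and also by right projections. As in Lemma 1, the $\ell+1$ summands in

$$V=Y^*+\sum_hY^h$$

are $k$-sources of Frobenius norm at most $\sqrt\mu$.

Let $Y^h_b$ be the block of $Y^h$ with prefix $b\in\{0,1\}^h$, and let $\Pi_b$ project onto its row space. Each $Y^h_b$ is an $s$-source, and so is $Y^*$. Since $\Pi_b\preceq2^{1-s}(Y^h_b)^\top Y^h_b$,

$$\sum_b\Pi_b\preceq2^{k-s+1}I,\qquad\sum_b\operatorname{tr}\Pi_b\le2^{1-s}\mu.\tag{14}$$

**Step 2: condensing within each prefix.** Apply Lemma 1(ii), with the list $\mathcal G$ and $T=\lceil2Q_0\ln(4\ell+4)\rceil$, to every $Y^h_b$ and to $Y^*$. For each of the $\ell+1$ summands, the remainder has Frobenius norm at most $\sqrt\mu/(4\ell+4)$. The sum of all remainders has Frobenius norm at most $\sqrt\mu/4$.

For fixed $h$, assemble the pieces from different prefixes that have the same step number and the same $g\in\mathcal G$. This produces at most $TQ_0$ matrices $Y'$, each with $\|Y'\|_F\le\sqrt\mu$. Let $Y'_{b,y}$ be the block with prefix $b$ and $g(x)=y$. It has norm at most $1$ and row space inside the range of $\Pi_b$. Hence

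$$(Y'_{b,y})^\top Y'_{b,y}\preceq\Pi_b.\tag{15}$$

The $T$ pieces of $Y^*$ already satisfy $\|\cdot\|_g\le1$ for some $g\in\mathcal G$.

**Step 3: extracting from the prefix.** Let $P_j$ be the spectral projections of $\sum_b\Pi_b$ defined in Section A. By (14),

$$Y'=\sum_{j\le k-s+1}Y'P_j.$$

The total number of matrices $Y'P_j$ and pieces of $Y^*$ is at most $(\ell+1)^2TQ_0$. This is at most $N=\ell^{C_0}$ for an absolute $C_0$ that does not depend on $a$. Choose $a=2C_0+5$.

By (15), the Gram matrix of the block of $Y'P_j$ on which $f_{g,h,j}=(y,z)$ is at most

$$\sum_{b:\,\mathrm{Ext}_{u_j}(b,y)=z}P_j\Pi_bP_j.$$

Applying (13) to the family $(\Pi_b)$ and using (14), we find that the singular values of these blocks satisfy

$$\sum(\sigma-\Lambda)_+^2\le\sum(\sigma^2-\Lambda^2)_+\le2^s\ell^{-a}\,2^{1-s}\mu=2\ell^{-a}\mu.$$

Truncate these singular values at $\Lambda$. Over all pieces, the total change in Frobenius norm is at most $N\sqrt{2\ell^{-a}\mu}\le\sqrt\mu/4$.

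We have now written $V$ as a sum of at most $N$ matrices $V'$ and an error of Frobenius norm at most $\sqrt\mu/2$. Each $V'$ satisfies $\|V'\|_F\le\sqrt\mu$ and $\|V'\|_f\le\Lambda$ for some $f\in\mathcal F_k$.

**Step 4: returning to $V$.** One of these matrices has $\langle V,V'\rangle\ge\mu/(2N)$. For its function $f$, split each $f$-block of $V$ at the singular value $\tau=4N\Lambda$, and write $V=V_>+V_\le$.

The nuclear norms of the blocks of $V_>$ sum to at most $\mu/\tau$. Hence

$$\langle V_>,V'\rangle\le\Lambda\mu/\tau=\mu/(4N),$$

and so $\|V_\le\|_F\ge\sqrt\mu/(4N)$. Finally, $\min(\sigma,1)\ge\sigma/\tau$ for $\sigma\le\tau$. Therefore

$$\|V^f\|_F^2\ge\frac{\|V_\le\|_F^2}{\tau^2}\ge\frac{\mu}{256N^4\Lambda^2}.$$

Both $N$ and $\Lambda$ are polynomial in $\ell$. This proves Lemma 2. ∎
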